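# PROJECTED S.O.R. WITH GRADED PARAMETERS FOR P-MATRICES AND ADEQUATE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryer proved that projected S.O.R. solves the linear complementarity problem when the matrix is symmetric positive definite. We remove both hypotheses by giving each unknown its own relaxation parameter. Let the matrix have positive diagonal and be adequate; every P-matrix qualifies. If the parameters decrease fast enough from one unknown to the next, at an explicit ratio depending only on the matrix, the iterates converge geometrically whenever a solution exists. On a symmetric positive definite leading block, any parameters in $(0,2)$ may be kept. The parameters can be exponentially small in the dimension. We show that this is unavoidable if constant parameters and a fixed order are to halve the error in a bounded number of sweeps for all data.

## 1. INTRODUCTION

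Let $A=(a_{ij})$ be a real $n\times n$ matrix with positive diagonal entries, not necessarily symmetric, and let $b\in\mathbb R^n$. Our subject is the linear complementarity problem.

**Problem 1.** Determine $x,y\in\mathbb R^n$ with

$$Ax-y=b,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1.1}$$

Cryer [4, Theorem 3.1] proved that if $A$ is symmetric positive definite, then S.O.R., with negative components replaced by zero, converges to the solution for every relaxation parameter $0<\omega<2$.

For symmetric matrices much more is now known. Mangasarian [11] treated a general scheme that allows different parameters for different unknowns. Luo and Tseng proved convergence for solvable semidefinite problems [9] and obtained a linear rate [10]. Gladin and Ibodova [6] give recent explicit rates under box constraints. This work rests on the descent of a quadratic function, which is not available without symmetry.

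For nonsymmetric matrices, the theorems known to us require a sign pattern, diagonal dominance or definiteness. They cover Z-matrices (with suitable starting vectors), H-matrices with positive diagonal and, for small $\omega$, matrices whose symmetric part is positive definite after a diagonal scaling. See Ahn [1], Cottle, Pang and Stone [3, Chapter 5], and the survey [8].

None of these results covers all *P-matrices*, the matrices with positive principal minors. Yet these are exactly the matrices for which Problem 1 has one solution for every $b$. We treat them, and the larger class of *adequate* matrices of Ingleton [7], which also contains the symmetric semidefinite matrices. The results are as follows.

(i) For adequate $A$ there are explicit parameters $\omega_1,\dots,\omega_n$, independent of $b$, for which the iterates converge geometrically whenever Problem 1 is solvable. The length of their path is at most a constant, depending only on $A$, times the initial distance to the solution set (Theorem 3.1).

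(ii) If a leading block of the adequate matrix is symmetric positive definite, its parameters may be chosen freely in $(0,2)$, provided the others are small and graded (Theorem 3.2). Cryer's theorem is the case in which the block is all of $A$.

(iii) Constant parameters that give, for every $b$, a limit independent of the starting vector exist if and only if $A$ is a P-matrix (Corollary 3.4). One varying schedule, independent of the data, solves all solvable adequate problems (Corollary 3.5).

(iv) Consider P-matrices of order $n\ge4$ with unit diagonal, pivots at least $1$, and condition number (2.1) at most $\kappa$, where $\kappa\ge36$. With the best constant parameters, the worst-case number of sweeps needed to halve the error is $\kappa^{\Theta(n)}$. There are such matrices for which no common parameter gives a finite bound (Section 4).

For singular symmetric matrices our range of parameters is narrower than that of [9]. The gain lies in the class of matrices.

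The idea of widely separated speeds is due to Fisher and Fuller [5], who used it to stabilize linear iterations. It was applied to nonlinear price adjustment by McFadden [12], to stochastic approximation by Borkar [2], and to layered threshold networks by Nozari and Cortés [14]. The nested subproblems of Section 2 also underlie Murty's least-index pivoting method [13]. What we add is a global analysis of the projected iteration, with parameters valid for all right-hand sides and with singular principal submatrices allowed, together with the lower bound.

Section 2 studies the subproblems, Section 3 proves convergence, and Section 4 examines how small the parameters must be.

## 2. EXISTENCE AND UNIQUENESS OF PARTIAL SOLUTIONS

Let $D=\operatorname{diag}(a_{ii})$. Replacing $A,b,x$ by $D^{-1/2}AD^{-1/2}$, $D^{-1/2}b$, $D^{1/2}x$ only rescales Problem 1 and the iteration below. **We therefore assume that $a_{ii}=1$.**

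Put $y(x)=Ax-b$, and let $X$ be the set of vectors $x$ solving Problem 1. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the $\ell^1$ norm. We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, and $A[I]=A[I,I]$, with $\det A[\emptyset]=1$. The notation $U+j$ means $U\cup\{j\}$ with $j$ listed last.

The matrix $A$ is *adequate* if its principal minors are nonnegative and, whenever $\det A[S]=0$, the rows of $A$ indexed by $S$ are linearly dependent and so are the columns. For such a matrix let $\kappa=\kappa(A)$ be the least number $\kappa\ge1$ with

$$|\det A[U+l,U+j]|\le\kappa\min\{\det A[U+l],\ \det A[U+j]\} \tag{2.1}$$

for all $U$ and all distinct $l,j\notin U$. It is finite, because adequacy makes the left side vanish when the minimum does. Taking $U=\emptyset$ gives $|a_{lj}|\le\kappa$.

If $A$ is a P-matrix, let $p=p(A)\le1$ be the least of the *pivots* $\det A[T+j]/\det A[T]$, $j\notin T$. Otherwise put $p=0$.

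We use three published facts.

**(F1)** Problem 1 has exactly one solution for every $b$ if and only if $A$ is a P-matrix ([16]; [3, Section 3.3]).

**(F2)** If $A$ is adequate and $w_l(Aw)_l\le0$ for all $l$, then $Aw=0$ ([7]; [3, Section 3.4]).

**(F3)** If $X\ne\emptyset$, then on each bounded set $\operatorname{dist}(x,X)$ is at most a constant times $\|\min\{x,y(x)\}\|_\infty$, the minimum being taken componentwise ([15]; see also [10]).

The analysis uses the following subproblems.

**Problem 2.** Given $0\le i\le n$ and $x\ge0$, determine $z\ge0$ with

$$y_l(z)\ge0,\quad z_ly_l(z)=0\quad(l\le i),\qquad\qquad z_l=x_l\quad(l>i).$$

We call $z$ an *$i$-solution* with *tail* $(x_{i+1},\dots,x_n)$.

**Lemma 2.1.** *Let $A$ be adequate, let $z$ be an $i$-solution, and let $j>i$ and $h\ge-z_j$. There is an $i$-solution $z'$ whose tail is that of $z$, except that $z'_j=z_j+h$, and which satisfies, with $g=y_j(z')-y_j(z)$,*

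$$\|z'-z\|_\infty\le\kappa|h|,\qquad \|y(z')-y(z)\|_\infty\le\kappa|g|,\qquad ph^2\le gh\le(1+i\kappa^2)h^2. \tag{2.2}$$

**Proof:** Let $M=A+\varepsilon I$, where $\varepsilon=0$ if $A$ is a P-matrix and $\varepsilon>0$ otherwise. Expansion in powers of $\varepsilon$ shows that $M$ is a P-matrix and that, for distinct $l,m\notin U$,

$$\det M[U+l,U+m]=\sum_{W\subset U}\varepsilon^{|U\setminus W|}\det A[W+l,W+m],$$

$$\det M[U+l]\ge\sum_{W\subset U}\varepsilon^{|U\setminus W|}\det A[W+l].$$

Hence $M$ satisfies (2.1) with the same $\kappa$.

For $T\subset\{1,\dots,i\}$ let $v$ be the vector supported on $T+j$ with $v_j=1$ and $(Mv)_l=0$ for $l\in T$. Cramer's rule gives

$$|v_l|=\frac{|\det M[U+l,U+j]|}{\det M[U+l]}\quad(T=U+l),\qquad (Mv)_l=\frac{\det M[T+l,T+j]}{\det M[T]}\quad(l\notin T). \tag{2.3}$$

Also $(Mv)_j=1+\varepsilon+\sum_{l\in T}a_{jl}v_l$. Therefore

$$\|v\|_\infty\le\kappa,\qquad\|Mv\|_\infty\le\kappa(Mv)_j,\qquad p\le(Mv)_j\le1+\varepsilon+i\kappa^2. \tag{2.4}$$

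Now consider Problem 2 with $y(u)$ replaced by $y(u)+\varepsilon(u-z)$, and with the tail of $z$, except that its $j$th entry is $t\ge0$. By (F1) there is a unique solution $u(t)$, and $u(z_j)=z$.

For each $T$, the values of $t$ at which the modified $y_l$ vanishes for $l\in T$, and $u_l$ vanishes for the other $l\le i$, form a closed interval. On it $u(t)$ is affine with derivative $v$. These finitely many intervals cover $[0,\infty)$, so $u$ is continuous and piecewise affine.

Integrate (2.4) from $z_j$ to $z_j+h$. Since $(Mv)_j>0$ on every piece, we obtain (2.2) for the modified problem, with $1+\varepsilon+i\kappa^2$ in the last bound. If $\varepsilon=0$ we are done. Otherwise $u(z_j+h)$ stays bounded as $\varepsilon\to0$, and any limit point serves as $z'$. ∎

**Theorem 2.2.** *Let $A$ be adequate and $X\neq\emptyset$. Then Problem 2 has a solution $z$ for every $i$ and $x\ge0$, and $y(z)$ is the same for all its solutions.*

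**Proof:** A point of $X$ is an $i$-solution. Lemma 2.1 lets us change its tail, one entry at a time, into the tail of $x$. If $z,z'$ are two solutions and $w=z-z'$, then $w_l(Aw)_l=-z_ly_l(z')-z'_ly_l(z)\le0$ for $l\le i$, while $w_l=0$ for $l>i$. By (F2), $Aw=0$. ∎

We denote this common value of $y(z)$ by $y^i(x)$; in particular $y^0(x)=y(x)$.

## 3. APPLICATION OF S.O.R. WITH GRADED PARAMETERS

**Algorithm 1.** Start from any $x^{(0)}\ge0$. Sweep $k=0,1,\dots$ uses positive parameters $\omega_i=\omega_i^{(k)}$ and takes $x=x^{(k)}$ to $x^+=x^{(k+1)}$ by

$$x_i^+=\max\{0,\ x_i-\omega_i\,y_i(x^{[i-1]})\},\qquad i=1,\dots,n, \tag{3.1}$$

where $x^{[i]}=(x_1^+,\dots,x_i^+,x_{i+1},\dots,x_n)$. Put $y_i^{(k+1)}=y_i(x^{[i]})$.

When all parameters are equal, this is the algorithm of [4]. For any positive parameters, the fixed points of a sweep are the points of $X$. We write $\sigma_k=\omega_n^{(0)}+\dots+\omega_n^{(k-1)}$, so that $\sigma_k=k\omega_n$ for constant parameters.

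**Theorem 3.1.** *Let $A$ be adequate and $X\ne\emptyset$. Suppose that $\sigma_k\to\infty$ and that in every sweep*

$$\omega_1\le1,\qquad\omega_{i+1}\le\frac{\omega_i}{60\kappa^2}\quad(1\le i<n). \tag{3.2}$$

*Then $x^{(k)}\to\bar x$ and $y^{(k)}\to y(\bar x)$ for some $\bar x\in X$. Moreover, for all $k\ge0$,*

$$\|x^{(k)}-\bar x\|\le\sum_{m\ge k}\|x^{(m+1)}-x^{(m)}\|\le C\,e^{-c\sigma_k}\operatorname{dist}(x^{(0)},X), \tag{3.3}$$

*where $C=8(3\kappa)^{n-1}$ and $c>0$. If $A$ is a P-matrix one may take $c=p/4$. Otherwise $c$ may depend on $A$, $b$ and $x^{(0)}$.*

**Theorem 3.2.** *Let $A$ be adequate, and let its leading $s\times s$ block be symmetric positive definite, where $1\le s\le n$. Fix any $\omega_1,\dots,\omega_s\in(0,2)$. There are $q>0$ and $C$, depending only on $A$ and these parameters, with the following property. If $X\neq\emptyset$, $\sigma_k\to\infty$, and in every sweep the remaining parameters (if any) satisfy*

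$$\omega_{s+1}\le q,\qquad\omega_{i+1}\le q\,\omega_i\quad(s<i<n),$$

*then $x^{(k)}\to\bar x\in X$, $y^{(k)}\to y(\bar x)$, and (3.3) holds with some $c>0$. For a P-matrix, $c$ depends only on $A$ and $\omega_1,\dots,\omega_s$.*

In place of a quadratic function, both proofs use a weighted sum of the distances of the unknowns from their values in the subproblems. The weights come from the following lemma.

**Lemma 3.3.** *Let $K\ge1$, $0<t_1\le1$ and $0<t_{i+1}\le t_i/(60K^2)$ for $i<m$. Let nonnegative numbers $D_i,D_i^+,\rho_i,d_i,E_i$, with $E_0=0$, satisfy for $1\le i\le m$*

$$
\begin{aligned}
d_i&\le t_i(\rho_i+E_{i-1}),\\
E_i&\le E_{i-1}+K(\rho_i+d_i),\\
D_i^+&\le D_i-t_i\rho_i+t_iE_{i-1}+K\sum_{l>i}d_l .
\end{aligned}\tag{3.4}
$$

*Put $w_i=(3K)^{i-1}$ and $Q=\sum_i w_it_i\rho_i$. Then*

$$\sum_iw_i(D_i-D_i^+)\ \ge\ \tfrac14Q\ \ge\ \tfrac15\sum_iw_id_i. \tag{3.5}$$

**Proof:** The first two inequalities of (3.4) give $E_i\le(1+Kt_i)E_{i-1}+2K\rho_i$. Since $\prod_{i\ge2}(1+Kt_i)\le e^{1/59}<3/2$ and $E_0=0$, it follows that $E_i\le3K\sum_{j\le i}\rho_j$.

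Next, $w_{i+1}t_{i+1}\le w_it_i/(20K)$, so $\sum_{i>j}w_it_i\le w_jt_j/(19K)$. Hence

$$\sum_iw_it_iE_{i-1}\le\tfrac3{19}Q\le\tfrac16Q,\qquad\sum_iw_id_i\le\tfrac76Q .$$

Finally,

$$K\sum_{i<l}w_i\le\frac{Kw_l}{3K-1}\le\tfrac12w_l. \tag{3.6}$$

The last inequality of (3.4) now gives $\sum_i w_i(D_i-D_i^+)\ge(1-\frac16-\frac7{12})Q=\frac14Q$. Since $\frac14\cdot\frac67>\frac15$, (3.5) follows. ∎

**Proof of Theorem 3.1:**

*Step 1: the distances.* For $x\ge0$ let $I_i(x)$ be the set of $i$th components of the $i$-solutions with the tail of $x$. It is nonempty by Theorem 2.2. Put

$$D_i(x)=\operatorname{dist}(x_i,I_i(x)).$$

Changing the tail one entry at a time and using the first bound in (2.2), we get, for all $x,x'\ge0$,

$$D_i(x')\le\operatorname{dist}(x_i',I_i(x))+\kappa\sum_{l>i}|x_l'-x_l|. \tag{3.7}$$

*Step 2: an idealized update.* Fix $x$ and $i$. Let $x(t)$ be $x$ with its $i$th entry replaced by $t\ge0$, and let $\varphi(t)$ be the $i$th component of $y^{i-1}(x(t))$. Lemma 2.1, applied to $(i-1)$-solutions with $j=i$, gives for $t\ne t'$

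$$p\le\frac{\varphi(t)-\varphi(t')}{t-t'}\le1+(i-1)\kappa^2\le\frac1{\omega_i}, \tag{3.8}$$

$$\|y^{i-1}(x(t))-y^{i-1}(x(t'))\|_\infty\le\kappa|\varphi(t)-\varphi(t')|. \tag{3.9}$$

The last inequality in (3.8) comes from (3.2).

An $i$-solution is an $(i-1)$-solution that also satisfies the $i$th complementarity condition. Hence $I_i(x)$ is the closed set $\{t\ge0:\min\{t,\varphi(t)\}=0\}$, and $y^{i-1}(x(t))=y^i(x)$ for $t\in I_i(x)$. Let $\xi$ be a point of $I_i(x)$ nearest to $x_i$, and define

$$\psi(t)=\max\{0,t-\omega_i\varphi(t)\},\qquad\rho_i=\frac{|x_i-\psi(x_i)|}{\omega_i}=\Bigl|\min\Bigl\{\frac{x_i}{\omega_i},\varphi(x_i)\Bigr\}\Bigr| .$$

By (3.8), $\psi$ is nondecreasing, and $\psi(\xi)=\xi$. If $x_i>\xi$, then $\varphi(x_i)\ge\varphi(\xi)\ge0$, so $\xi\le\psi(x_i)\le x_i$. If $x_i<\xi$, then $\varphi(x_i)\le\varphi(\xi)=0$, so $x_i\le\psi(x_i)\le\xi$. In all cases

$$|\psi(x_i)-\xi|=D_i(x)-\omega_i\rho_i. \tag{3.10}$$

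On the other hand, $\max\{0,\cdot\}$ is nonexpansive, so (3.8) gives

$$|\psi(x_i)-\xi|\le D_i(x)-\omega_i|\varphi(x_i)-\varphi(\xi)|.$$

Thus $\rho_i\ge|\varphi(x_i)-\varphi(\xi)|$, and (3.8), (3.9) yield

$$\rho_i\ge pD_i(x),\qquad\|y^{i-1}(x)-y^i(x)\|_\infty\le\kappa\rho_i. \tag{3.11}$$

Since $\omega_i\le1$, we have $|\min\{x_i,\varphi(x_i)\}|\le\rho_i$. By (3.11), $|y_i(x)-\varphi(x_i)|\le\kappa\sum_{j<i}\rho_j$. Consequently

$$\|\min\{x,y(x)\}\|_\infty\le\kappa\sum_j\rho_j. \tag{3.12}$$

*Step 3: the actual sweep.* Put $d_i=|x_i^+-x_i|$ and $E_i=\|y(x^{[i]})-y^i(x)\|_\infty$, so that $E_0=0$. Comparing (3.1) with the definition of $\psi$, we find

$$|x_i^+-\psi(x_i)|\le\omega_iE_{i-1}. \tag{3.13}$$

We claim that (3.4) holds with $m=n$, $K=\kappa$, $t_i=\omega_i$, $D_i=D_i(x)$ and $D_i^+=D_i(x^+)$. The first inequality follows from (3.13). The second follows from (3.11) and $\|y(x^{[i]})-y(x^{[i-1]})\|_\infty\le\kappa d_i$. The third follows from (3.7) with $x'=x^+$, together with (3.10) and (3.13).

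Let $V(x)=\sum_iw_iD_i(x)$. This function does not depend on the relaxation parameters. Lemma 3.3 gives

$$V(x)-V(x^+)\ge\tfrac15\|x^+-x\|,\qquad V(x)-V(x^+)\ge\tfrac14\omega_n\sum_iw_i\rho_i. \tag{3.14}$$

If $x^*\in X$, then $x_i^*\in I_i(x^*)$ for all $i$. So (3.7) and (3.6) give

$$V(x)\le\tfrac32(3\kappa)^{n-1}\operatorname{dist}(x,X). \tag{3.15}$$

*Step 4: convergence.* By the first inequality in (3.14),

$$\sum_{m\ge k}\|x^{(m+1)}-x^{(m)}\|\le5V(x^{(k)}). \tag{3.16}$$

Hence $x^{(k)}$ has a limit $\bar x$, and $y^{(k)}\to y(\bar x)$. By (3.12) and the second inequality in (3.14),

$$\sum_k\omega_n^{(k)}\|\min\{x^{(k)},y(x^{(k)})\}\|_\infty<\infty .$$

Since $\sigma_k\to\infty$, this forces $\min\{\bar x,y(\bar x)\}=0$, that is, $\bar x\in X$.

If $A$ is a P-matrix, (3.11) gives $\sum_iw_i\rho_i\ge pV(x)$. In general, the iterates lie within distance $5V(x^{(0)})$ of $x^{(0)}$. On that set (3.15), (F3) and (3.12) give $\sum_iw_i\rho_i\ge4cV(x)$ for some $c>0$. In either case (3.14) yields $V(x^+)\le(1-c\omega_n)V(x)$, and so

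$$V(x^{(k)})\le e^{-c\sigma_k}V(x^{(0)}).$$

With (3.15) and (3.16), this proves (3.3). ∎

**Proof of Theorem 3.2:** We treat the first $s$ unknowns as a single level in Lemma 3.3. The positive constants $c_1,c_2,\dots$ depend only on $A$ and $\omega_1,\dots,\omega_s$.

Let $Tx=x^{[s]}$, and let $z(x)$ be the $s$-solution with the tail of $x$, which is unique by (F1). The maps $T$ and $z$ are Lipschitz with constants independent of $b$, by (3.1) and Lemma 2.1. Also $Tz(x)=z(x)=z(Tx)$. Hence, for some $c_1\ge1$,

$$\|Tx-x\|\le c_1\|x-z(x)\|. \tag{3.17}$$

We first show that there is an integer $N\ge1$, independent of $b$ and $x$, with

$$\|T^Nx-z(x)\|\le\tfrac12\|x-z(x)\|. \tag{3.18}$$

This is the usual argument for symmetric problems [4, 10], with attention to the constants. Fix the tail. Then $(y_1,\dots,y_s)$ is the gradient of a strongly convex quadratic function $f$ of the first $s$ unknowns, and $z=z(x)$ minimizes $f$ over the orthant. Normalize $f$ so that $f(z)=0$. On the orthant, $f(x)\ge c_2\|x-z\|^2$.

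Put $\delta=Tx-x$ and $\gamma_i=y_i(x^{[i-1]})+\delta_i/\omega_i$ for $i\le s$. By (3.1), $\gamma_i\ge0$ and $\gamma_i(Tx)_i=0$, so $\gamma_i\delta_i\le0$. The $i$th update therefore lowers $f$ by at least $(1/\omega_i-\frac12)\delta_i^2$, and

$$f(x)-f(Tx)\ge c_3\|\delta\|^2 .$$

Moreover $|y_i(Tx)-\gamma_i|\le c_4\|\delta\|$ for $i\le s$, and $\sum_{i\le s}\gamma_i(Tx-z)_i\le0$. Strong convexity now gives

$$f(Tx)\le c_4\|\delta\|\,\|Tx-z\|-c_2\|Tx-z\|^2\le c_5\|\delta\|^2 .$$

It follows that $f(Tx)\le\frac{c_5}{c_3+c_5}f(x)$ and, by (3.17), that $f(Tx)\le c_5c_1^2\|x-z\|^2$. These two bounds and $f\ge c_2\|\cdot-z\|^2$ imply (3.18).

Define

$$D_*(x)=2c_1\sum_{k=0}^{N-1}\|T^kx-z(x)\|,\qquad\rho_*=c_1\|x-z(x)\|,\qquad d_*=\|Tx-x\| .$$

The function $D_*$ vanishes on $X$, is at most $c_6\rho_*$, and is Lipschitz with a constant $c_7$. By (3.18), $D_*(Tx)\le D_*(x)-\rho_*$. With $E_s$ and $d_l$ as in Step 3, we therefore have

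$$d_*\le\rho_*,\qquad E_s\le\kappa(\rho_*+d_*),\qquad D_*(x^+)\le D_*(x)-\rho_*+c_7\sum_{l>s}d_l .$$

Take $K=\max\{n\kappa,c_7\}$ and $q=1/(60K^2)$. The last display is (3.4) for a first level with $t_1=1$. For $i>s$ we have $\omega_i\le q\le1/(1+(i-1)\kappa^2)$, so Steps 2 and 3 give (3.4) for the remaining levels, with $t_{i-s+1}=\omega_i$.

Let $V$ be the weighted sum of $D_*,D_{s+1},\dots,D_n$ from Lemma 3.3. Then (3.14) holds with the sum taken over these levels. If $s=n$, replace $\omega_n$ there by $\omega_n/2\le t_1$.

Because $\|x-z(x)\|\le\rho_*$ and $\|y(x)-y^s(x)\|_\infty\le\kappa\rho_*$, (3.12) holds with $\rho_*$ in place of $\rho_1+\dots+\rho_s$. The bound (3.15) holds with a constant $c_8$. For a P-matrix, $\rho_*\ge D_*/c_6$ supplements (3.11). Step 4 now applies with these constants. ∎

**Corollary 3.4.** *A matrix $A$ with positive diagonal is a P-matrix if and only if there are constant positive parameters such that, for every $b$, the iterates $x^{(k)}$ converge to a limit independent of $x^{(0)}$.*

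**Proof:** For a P-matrix apply (F1) and Theorem 3.1. Conversely, a sweep is continuous, so the limit is a fixed point and lies in $X$. Every point of $X$ is the limit of the iterates that start there. Thus $X$ is a single point for every $b$, and (F1) applies. ∎

**Corollary 3.5.** *Let $\omega_i^{(k)}=(\ln(k+3))^{1-i}$. For every adequate $A$ with positive diagonal, every $b$ with $X\neq\emptyset$, and every $x^{(0)}\ge0$, the iterates converge to a solution. The error is $O(\exp(-ck/(\ln k)^{n-1}))$ for some $c>0$ depending on these data.*

**Proof:** Condition (3.2) holds from some sweep onward. Apply Theorem 3.1 from that sweep. ∎

## 4. THE BEST CONSTANT RELAXATION PARAMETERS

The parameters in (3.2) span an exponentially wide range. We now show that this is a property of the method.

Let $A$ be a P-matrix with unit diagonal, and let $\omega=(\omega_1,\dots,\omega_n)$ be constant and positive. Denote by $N(A,\omega)$ the least integer $N$ such that

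$$\|x^{(N)}-\bar x\|\le\tfrac12\|x^{(0)}-\bar x\|$$

for all $b$ and all $x^{(0)}\ge0$, where $\bar x$ is the solution. If there is no such integer, put $N(A,\omega)=\infty$.

**Theorem 4.1.** *If $\omega_i=(60\kappa^2)^{1-i}$, then $N(A,\omega)\le n(60\kappa^2)^n/p$.*

**Proof:** By (3.3), it suffices that $N\ge4(p\omega_n)^{-1}\ln(16(3\kappa)^{n-1})$. The logarithm is at most $3n\kappa$, and $\lceil12n\kappa(60\kappa^2)^{n-1}/p\rceil\le n(60\kappa^2)^n/p$. ∎

For the lower bound, let $\beta\ge36$ and $n\ge2$, and define $A_\beta$ by

$$a_{ij}=1\quad(j\ge i),\qquad a_{ij}=-\beta\quad(j<i). \tag{4.1}$$

**Lemma 4.2.** *$A_\beta$ is a P-matrix with $\kappa(A_\beta)=\beta$ and $p(A_\beta)=1$.*

**Proof:** We exhibit the vectors $v$ of (2.3) for $M=A_\beta$ and all $T$ and $j\notin T$. Write $\mathbf e_l$ for the unit vectors.

- If $T=\emptyset$, then $v=\mathbf e_j$, the pivot is $1$, and $\|Mv\|_\infty\le\beta$.
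- If $T$ has an element below $j$, let $j'$ be the largest such element. Then $v=\mathbf e_j-\mathbf e_{j'}$, since $(Mv)_l$ equals $1+\beta$ for $j'<l\le j$ and $0$ otherwise.
- Otherwise let $j''=\max T$. Then $v=\mathbf e_j+\beta\mathbf e_{j''}$, since $(Mv)_l$ equals $1+\beta$ for $l\le j$, equals $0$ for $j<l\le j''$, and equals $-\beta(1+\beta)$ for $l>j''$.

By induction on $|T|$, all principal minors are positive and all pivots equal $1$ or $1+\beta$. In each case $\|v\|_\infty\le\beta$ and $\|Mv\|_\infty\le\beta(Mv)_j$. By (2.3), $\kappa\le\beta$, and equality holds because $|a_{21}|=\beta$. ∎

**Theorem 4.3.** *Apply Algorithm 1 to $A_\beta$ with any constant positive parameters, visiting the unknowns in any fixed order. Then*

$$N(A_\beta,\omega)\ge(\beta/18)^{\lfloor n/2\rfloor-1}.$$

*If three of the parameters are equal, then $N(A_\beta,\omega)=\infty$.*

**Proof:** Write $A=A_\beta$, and suppose that $N=N(A,\omega)$ is finite.

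Given a nonempty index set $S$, choose $b$ so that the solution $\bar x$ is the indicator vector of $S$ and $y(\bar x)$ is the indicator vector of its complement. Let the initial error be small and supported on $S$. During the first $N$ sweeps, the unknowns outside $S$ stay at zero and those in $S$ stay positive. So each sweep multiplies the error by the linear S.O.R. matrix $\mathcal L_S$ of $A[S]$. Therefore

$$\|\mathcal L_S^N\|\le\tfrac12, \tag{4.2}$$

and all eigenvalues of $\mathcal L_S$ lie in the open unit disc.

Put $\tau_i=2/\omega_i-1$. For $S=\{i\}$, (4.2) reads $|1-\omega_i|^N\le\frac12$. Hence $\tau_i>0$ and $N\omega_i\ge\frac12$, so that

$$N\ge\tfrac14\max_i\tau_i. \tag{4.3}$$

For general $S$ write $A[S]=I+A^-+A^+$, where $A^-$ holds the entries $a_{ij}$ for which $j$ is visited before $i$. With $\Omega=\operatorname{diag}(\omega_i)_{i\in S}$, the characteristic polynomial of $\mathcal L_S$ is a positive multiple of

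$$\det\bigl[(\lambda-1)\Omega^{-1}+I+\lambda A^-+A^+\bigr].$$

Substitute $\lambda=(1+\zeta)/(1-\zeta)$ and multiply by $(1-\zeta)^{|S|}$. We find that

$$G_S(\zeta)=\det\bigl[I+\zeta\operatorname{diag}(\tau_i)+(1+\zeta)A^-+(1-\zeta)A^+\bigr]$$

has degree exactly $|S|$ and has all its zeros in the open left half-plane. Since $G_S(0)=\det A[S]>0$, all its coefficients are positive.

For $S=\{i,j\}$ we have $G_S=(1+\zeta\tau_i)(1+\zeta\tau_j)+\beta(1-\zeta^2)$. The leading coefficient gives

$$\tau_i\tau_j>\beta\qquad(i\ne j). \tag{4.4}$$

Now let $|S|=3$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the three $\tau_i$. The two cycles of length three contribute $-\beta(1-\zeta^2)(1-\eta\zeta)$ and $\beta^2(1-\zeta^2)(1+\eta\zeta)$ to the determinant, where $\eta=\pm1$ depends on the order of visits. Thus

$$G_S=\prod_{i\in S}(1+\zeta\tau_i)+\beta(1-\zeta^2)\bigl[2+\beta+\zeta(e_1+\eta(1+\beta))\bigr].$$

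Its coefficients, in increasing degree, are

$$
\begin{aligned}
g_0&=(1+\beta)^2,& g_1&=(1+\beta)(e_1+\eta\beta),\\
g_2&=e_2-\beta(2+\beta),& g_3&=e_3-\beta(e_1+\eta(1+\beta)).
\end{aligned}
$$

The Routh–Hurwitz condition $g_1g_2>g_0g_3$ simplifies to

$$(e_1+\eta\beta)e_2-\beta(e_1-\eta)>(1+\beta)e_3 .$$

Let $\tau'$ and $\tau''$ be the least and greatest of the three $\tau_i$, and suppose that $\tau'\ge6$. Then $e_1\ge1$ and $e_2/e_3\le3/\tau'$, so

$$\beta<(e_1+\beta)\frac{e_2}{e_3}\le\frac{9\tau''}{\tau'}+\frac\beta2 .$$

We have shown that

$$\tau'\ge6\quad\Longrightarrow\quad\tau''>\frac{\beta}{18}\,\tau'. \tag{4.5}$$

Arrange the $\tau_i$ as $\tau_{(1)}\le\dots\le\tau_{(n)}$. By (4.4), $\tau_{(2)}>\sqrt\beta\ge6$. By (4.5), $\tau_{(i+2)}>(\beta/18)\tau_{(i)}$ for $2\le i\le n-2$. Hence $\tau_{(n)}\ge6(\beta/18)^{\lfloor n/2\rfloor-1}$, and (4.3) gives the bound.

If three parameters were equal, their common $\tau$ would exceed $6$ by (4.4), contradicting (4.5). ∎

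Theorems 4.1 and 4.3 together prove statement (iv) of the introduction. For $A_\beta$, any constant parameters with $N(A_\beta,\omega)<\infty$ must take at least $n/2$ different values. In particular, for $n\ge3$ this matrix lies outside every class for which a common parameter makes the sweep a contraction in a fixed norm, uniformly in $b$.

The lower bound does not address parameters or orders that change from sweep to sweep. We also leave open whether Theorem 3.1 has a counterpart when only the column condition in the definition of adequacy is assumed.
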